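\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\E{\mathcal{E}}
\def\R{\mathbb{R}}
\def\OO{\mathcal{O}}
\newcommand{\pt}{{/\mkern-5mu/}}

\title[Convergence of landmark vector diffusion maps]{A Short Proof of Convergence for Landmark Accelerated Vector Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the bias and variance theorems of Tsui, Wu, Wu and Yeh for Landmark Accelerated Vector Diffusion Maps (LA-VDM). An exact product rule, valid for both the matrix and the integral operator, reduces the two theorems to estimates for a single kernel average. Parallel transports along different paths are never compared, and the normalizers are needed only to leading order. The argument avoids a transport estimate in the original proof that fails on curved bundles. It also improves the variance bound by a factor $\sqrt\epsilon$, where $\epsilon$ is the bandwidth, and allows the landmarks to be subsampled from the data.
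\end{abstract}

\maketitle

\section{Introduction}

In many datasets, two observations can be compared only after they have been aligned. Two images of one object, for example, may differ by a rotation, and the rotation that best matches them carries information of its own. Vector diffusion maps (VDM) \cite{SW12,SW17} extend diffusion maps \cite{CL} to such data by attaching an orthogonal matrix to each edge of the affinity graph. Under a manifold model these matrices represent parallel transport, and the graph operator converges to a connection Laplacian.

The eigendecomposition behind these methods is expensive. ROSELAND \cite{ShW} lowers the cost in the scalar case by routing each diffusion step through a small set of landmarks, and \cite{LAD} does the same for alternating diffusion. Tsui, Wu, Wu and Yeh \cite{TWWY} introduced the vector-valued version, LA-VDM, with one normalization for the landmarks and another for the data. Their main result has two parts. The bias theorem \cite[Theorem 3.9]{TWWY} expands the limiting integral operator in the bandwidth $\epsilon$. The variance theorem \cite[Theorem 3.14]{TWWY} compares the matrix with that operator.

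The proof in \cite{TWWY} integrates out the landmark first, which produces an effective kernel between two data points. Three difficulties follow. Transport through a landmark must be compared with direct transport, by means of an expansion of the double exponential map. The effective kernel and both normalizers must be expanded to second order, including curvature terms that later cancel. Finally, the entries of the effective kernel are dependent, so concentration estimates are imported from \cite{LAD}. The first step also contains a gap: the two transports differ at order $\epsilon$, the order of the Laplacian itself, rather than at the claimed order $\epsilon^{3/2}$ (Example \ref{ex:sphere}).

This paper makes two contributions. First, we prove both theorems without any of these three steps. We pull the section out of the two averages, one after the other, and obtain the exact identity \eqref{eq:key}. Each term in its numerator contains an increment of the section along a single geodesic, which has size $\sqrt\epsilon$. An error $\OO(\epsilon)$ in a normalizer therefore costs only $\OO(\epsilon^{3/2})$ and need not be computed. The bias theorem then follows from Taylor's formula, and the variance theorem from Bernstein's inequality for independent variables. Second, the same argument gives stronger statements. The variance bound gains a factor $\sqrt\epsilon$, less regularity is needed, and the landmarks may be a subset of the data.

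Several ingredients have precedents. The one-step expansion in Lemmas \ref{lem:flat} and \ref{lem:one} is a weak form of the calculations in \cite{CL,SW17}, and we include its proof. Working with increments is standard for graph Laplacians \cite{HAL}. The idea that an error in a normalizer is damped by the increment it multiplies appears in the analysis of the density-corrected graph Laplacian by Cheng and N.~Wu \cite[Theorem 6.2]{CW}; see also \cite{ChL}. Products of scalar diffusion operators are expanded one factor at a time in \cite{SBGTW}, and empirical operators are replaced by their limits one at a time in \cite{GMT}. The scalar landmark theorems without normalization are due to Shen and H.-T.~Wu \cite{ShW}, who treat the variance with a concentration inequality for dependent sums. What we add is the identity \eqref{eq:key} and its use to handle the connection, both normalizers and the dependence together.

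Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:thm} sets up the manifold model and states the identity and the two main theorems, Theorems \ref{thm:bias} and \ref{thm:var}. Appendix \ref{sec:geo} lists the geometric facts we use, and Appendix \ref{sec:proof} contains the proofs.

\section{Review of LA-VDM}\label{sec:alg}

The input consists of $n$ data points and $m$ landmarks. Data point $i$ and landmark $k$ are joined by an affinity $\mathbf W(i,k)>0$ and a $q\times q$ connection matrix $\Omega_{ik}$. As in the asymptotic analysis of \cite{TWWY}, all $nm$ pairs are used. Let $\mathbf S$ be the block matrix with blocks $\mathbf S[i,k]=\mathbf W(i,k)\Omega_{ik}$.

Fix exponents $\alpha,\beta\ge0$. The landmark and data normalizers are
\[
\mathbf D_\Z=\operatorname{diag}(\mathbf W^\top\mathbf W\mathbf 1_m),\qquad
\mathbf D_\X=\operatorname{diag}(\mathbf W\mathbf D_\Z^{-\beta}\mathbf W^\top\mathbf 1_n).
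\]
With diagonal matrices acting blockwise where needed, set
\[
\mathbf S_{\beta,\alpha}=\mathbf D_\X^{-\alpha}\mathbf S\mathbf D_\Z^{-\beta}\mathbf S^\top\mathbf D_\X^{-\alpha},\qquad
\mathbf D_{\beta,\alpha}=\operatorname{diag}(\mathbf D_\X^{-\alpha}\mathbf W\mathbf D_\Z^{-\beta}\mathbf W^\top\mathbf D_\X^{-\alpha}\mathbf 1_n).
\]
LA-VDM embeds the data using the eigenvectors of the transition matrix
\[
\mathbf M_{\beta,\alpha}=\mathbf D_{\beta,\alpha}^{-1}\mathbf S_{\beta,\alpha},
\]
which it obtains from the singular value decomposition of an $nq\times mq$ matrix.

\section{Asymptotic Analysis of LA-VDM under the Manifold Model}\label{sec:thm}

\subsection{Model and sampling scheme}

\begin{assumption}\label{asp:1}
\begin{enumerate}
\item $\M$ is a closed smooth Riemannian manifold of dimension $d$, and $\iota:\M\to\R^D$ is a smooth isometric embedding.
\item $\E\to\M$ is a real vector bundle of rank $q$ with a metric and a metric connection $\nabla^\E$.
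\item $d\nu=p\,dV$ and $d\nu_\Z=p_\Z\,dV$ are probability measures with positive densities $p,p_\Z\in C^2(\M)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:2}
The kernel $K:[0,\infty)\to(0,\infty)$ is $C^1$, satisfies $\int_{\R^d}K(|v|)\,dv=1$, and obeys $K(t),|K'(t)|\le c_1e^{-c_2t^2}$ for some $c_1,c_2>0$.
\end{assumption}

These are the assumptions of \cite{TWWY}, except that there the densities are $C^4$ and the kernel is $C^3$. Put
\[
K_\epsilon(x,y)=K\Big(\frac{\|\iota(x)-\iota(y)\|}{\sqrt\epsilon}\Big),\qquad
\mu=\int_{\R^d}|v|^2K(|v|)\,dv .
\]
The connection Laplacian $\Delta^\E X$ is the trace of the second covariant derivative of $X$, so that $\Delta^\E=\sum_i\partial_i^2$ in the flat case. In the bias theorem of \cite{TWWY}, $\mu$ and $\Delta^\E$ are written $\mu_{2,0,1}$ and $\nabla^2$.

For $x,y$ within some fixed distance of each other, $\pt_y^x:\E_y\to\E_x$ is parallel transport along the minimizing geodesic. For the other pairs it may be any measurable family of linear maps of norm at most one with $(\pt_y^x)^*=\pt_x^y$. This includes the convention of \cite{TWWY}, which is geodesic transport off the cut locus and zero on it.

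The data $\X=\{x_i\}_{i=1}^n$ are i.i.d.\ with law $\nu$. The landmarks $\Z=\{z_k\}_{k=1}^m$, with $m\le n$, follow one of two schemes:
\begin{enumerate}[(i)]
\item they are i.i.d.\ with law $\nu_\Z$ and independent of $\X$, as in \cite{TWWY};
\item they are data points with $m$ distinct indices chosen independently of $\X$, and $\nu_\Z=\nu$.
\end{enumerate}
Choose a linear isometry $u_s:\R^q\to\E_s$ at each $s\in\X\cup\Z$, and write $u_i=u_{x_i}$. The algorithm is run with $\mathbf W(i,k)=K_\epsilon(x_i,z_k)$ and $\Omega_{ik}=u_i^{-1}\pt_{z_k}^{x_i}u_{z_k}$. A section $X$ is represented by the vector $\boldsymbol X\in\R^{nq}$ with blocks $\boldsymbol X[i]=u_i^{-1}X(x_i)$.

\subsection{Parallel transport through a landmark}

Both proofs in \cite{TWWY} use Lemma 3.3 of that paper, which asserts that $\pt_z^x\pt_y^zX(y)=\pt_y^xX(y)+\OO(\epsilon^{3/2})$ when $x,y,z$ are within $\sqrt\epsilon$ of each other. This is false in general.

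\begin{example}\label{ex:sphere}
Let $\E$ be the tangent bundle of the unit sphere $S^2$. Take orthonormal $e_1,e_2\in T_xS^2$, and let $y=\exp_x(\sqrt\epsilon\,e_1/2)$ and $z=\exp_x(\sqrt\epsilon\,e_2/2)$. By the Gauss--Bonnet theorem, transport around the geodesic triangle $xyz$ is a rotation whose angle is the area of the triangle. Hence
\[
|\pt_z^x\pt_y^zX(y)-\pt_y^xX(y)|=\big(\epsilon/8+o(\epsilon)\big)|X(y)| .
\]
\end{example}

We therefore keep the two legs of the path separate. From now on, write
\[
h=\sqrt\epsilon,\qquad k(x,y)=h^{-d}K_\epsilon(x,y).
\]

\begin{definition}\label{def:AB}
Fix a section $X\in C^1(\E)$ and let $\xi(x,y)=\big(\pt_y^xX(y)-X(x)\big)/h$. For a bounded measurable function $f$ and section $Y$, define
\begin{align*}
Af(x)&=\int_\M k(x,y)f(y)\,d\nu(y), &
AY(x)&=\int_\M k(x,y)\pt_y^xY(y)\,d\nu(y),\\
A'f(x)&=\int_\M k(x,y)\xi(x,y)f(y)\,d\nu(y).
\end{align*}
Define $B$ and $B'$ in the same way with $\nu_\Z$ in place of $\nu$.
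\end{definition}

Thus $A$ averages over the data and $B$ over the landmarks. A hat on any quantity means that $\nu$ and $\nu_\Z$ are replaced, throughout its definition, by the empirical measures of $\X$ and $\Z$.

\subsection{Pointwise convergence}

\begin{definition}\label{def:T}
Define
\begin{align*}
d_\Z(z)&=\iint K_\epsilon(z,y)K_\epsilon(y,z')\,d\nu(y)\,d\nu_\Z(z'),\\
d_\X(x)&=\iint K_\epsilon(x,z)d_\Z(z)^{-\beta}K_\epsilon(z,y)\,d\nu(y)\,d\nu_\Z(z).
\end{align*}
The landmark vector diffusion operator is
\[
T_{\epsilon,\beta,\alpha}X(x)=
\frac{\iint K_\epsilon(x,z)d_\Z(z)^{-\beta}K_\epsilon(z,y)d_\X(y)^{-\alpha}\,\pt_z^x\pt_y^zX(y)\,d\nu(y)\,d\nu_\Z(z)}
{\iint K_\epsilon(x,z)d_\Z(z)^{-\beta}K_\epsilon(z,y)d_\X(y)^{-\alpha}\,d\nu(y)\,d\nu_\Z(z)} .
\]
\end{definition}

This is the operator of \cite[Definitions 3.4--3.7]{TWWY}, with the common factor $d_\X(x)^{-\alpha}$ cancelled.

\subsubsection{An exact identity}

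Both main theorems come from the following formula.

\begin{proposition}\label{prop:key}
Set $a=(AB1)^{-\beta}$, $b=\big(B(a\,A1)\big)^{-\alpha}$ and $w=a\,Ab$. Then
\begin{equation}\label{eq:key}
T_{\epsilon,\beta,\alpha}X=X+hR,\qquad\text{where}\quad R=\frac{B'w+B(a\,A'b)}{Bw}.
\end{equation}
Likewise, $u_i\big((\mathbf M_{\beta,\alpha}\boldsymbol X)[i]\big)=X(x_i)+h\hat R(x_i)$ for $i=1,\dots,n$.
\end{proposition}

\subsubsection{Bias analysis}

\begin{theorem}\label{thm:bias}
Suppose Assumptions \ref{asp:1} and \ref{asp:2} hold, and let $X\in C^3(\E)$. Put $q_\beta=p^{-\beta}p_\Z^{1-\beta}$ and $\rho_{\beta,\alpha}=q_\beta^{-\alpha}p^{1-\alpha}$. As $\epsilon\to0$, uniformly in $x\in\M$,
\begin{align*}
T_{\epsilon,\beta,\alpha}X(x)={}&X(x)+\frac{\epsilon\mu}{d}\Delta^\E X(x)\\
&+\frac{\epsilon\mu}{d}\sum_{i=1}^d\left(\frac{2\nabla_{E_i}\rho_{\beta,\alpha}(x)}{\rho_{\beta,\alpha}(x)}+\frac{\nabla_{E_i}q_\beta(x)}{q_\beta(x)}\right)\nabla^\E_{E_i}X(x)+\OO(\epsilon^{3/2}),
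\end{align*}
where $\{E_i\}$ is an orthonormal basis of $T_x\M$. For fixed $x$ and all sufficiently small $\epsilon$, the implied constant can be taken to depend only on $d,K,\alpha,\beta$, the second fundamental form at $x$, the $C^3$ norm of $X$, and the $C^2$ norms and lower bounds of $p$ and $p_\Z$.
\end{theorem}

This is \cite[Theorem 3.9]{TWWY}. The discrepancy in Example \ref{ex:sphere} thus has no effect on the limiting operator.

\subsubsection{Variance analysis}

\begin{theorem}\label{thm:var}
Suppose Assumptions \ref{asp:1} and \ref{asp:2} hold, let the landmarks follow scheme (i) or (ii), and let $X\in C^1(\E)$. Let $m$ and $\epsilon$ depend on $n$ so that $\epsilon\to0$ and $\frac{\log n}{m\epsilon^{d/2}}\to0$. With probability $1-\OO(n^{-2})$, for all $i=1,\dots,n$,
\[
\frac1\epsilon\big[(I_{nq}-\mathbf M_{\beta,\alpha})\boldsymbol X\big][i]
=u_i^{-1}\frac{X(x_i)-T_{\epsilon,\beta,\alpha}X(x_i)}{\epsilon}
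+\OO\left(\frac{\sqrt{\log n}}{m^{1/2}\epsilon^{d/4+1/2}}\right).
\]
\end{theorem}

Taking $m=\lceil n^\gamma\rceil$ with $0<\gamma\le1$ gives \cite[Theorem 3.14]{TWWY}. That theorem has the larger error $\sqrt{\log n}/(n^{\gamma/2}\epsilon^{d/4+1})$ and assumes that this error tends to zero, which implies our hypothesis. For ROSELAND, the corresponding exponent of $\epsilon$ in \cite[Theorem 2]{ShW} is $d/2+1/2$. Our exponent $d/4+1/2$ is the one known for the ordinary graph Laplacian \cite{Singer,CW}.

When $p_\Z=p$, we have $q_{1/2}=\rho_{1/2,1}=1$, and the two theorems combine as follows.

\begin{corollary}
In the setting of Theorem \ref{thm:var}, let $X\in C^3(\E)$ and let the landmarks be a uniformly random $m$-element subset of the data. With probability $1-\OO(n^{-2})$, for all $i$,
\[
\frac1\epsilon\big[(\mathbf M_{1/2,1}-I_{nq})\boldsymbol X\big][i]
=\frac\mu d\,u_i^{-1}\Delta^\E X(x_i)+\OO\left(\sqrt\epsilon+\frac{\sqrt{\log n}}{m^{1/2}\epsilon^{d/4+1/2}}\right).
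\]
\end{corollary}

\appendix

\section{Background from differential geometry}\label{sec:geo}

Let $J_x(\zeta)$ be the density of $dV$ in normal coordinates $\zeta\in T_x\M$. There are a constant $\Lambda$ and a small radius $r>0$, below the injectivity radius, such that for all $x$ and all $|\zeta|<r$,
\begin{equation}\label{eq:geo}
\frac{|\zeta|}2\le|\zeta|-\Lambda|\zeta|^3\le\|\iota(\exp_x\zeta)-\iota(x)\|\le|\zeta|,
\qquad |J_x(\zeta)-1|\le\Lambda|\zeta|^2 .
\end{equation}
For the first estimate, let $c$ be a unit speed geodesic viewed in $\R^D$, and let $\kappa$ bound the second fundamental form $\Pi$ along it. Then $\|c''\|\le\kappa$, so
\[
\langle c'(t),c'(0)\rangle=1-\tfrac12\|c'(t)-c'(0)\|^2\ge1-\tfrac12\kappa^2t^2,
\]
and integration gives $t-\kappa^2t^3/6\le\|c(t)-c(0)\|\le t$. The second estimate follows from the classical expansion $J_x(\zeta)=1-\frac16\operatorname{Ric}(\zeta,\zeta)+\OO(|\zeta|^3)$ \cite{Gray}. The Gauss equation gives $|\operatorname{Ric}|\le2d|\Pi|^2$ in operator norm. Hence, if $r$ is small enough, the value $\Lambda=1+d|\Pi_{x_0}|^2$ works at all base points near a given $x_0$.

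We also take $r$ so small that $\pt_y^x$ is geodesic transport at distances below $r$. For $Y\in C^\ell(\E)$ and $y=\exp_x\zeta$ with $|\zeta|<r$,
\begin{equation}\label{eq:taylor}
\Big|\pt_y^xY(y)-\sum_{j<\ell}\frac1{j!}(\nabla^\E)^j_{\zeta,\dots,\zeta}Y(x)\Big|\le\|Y\|_{C^\ell}|\zeta|^\ell ,
\end{equation}
where $C^\ell$ norms are defined by covariant derivatives. This is the one-variable Taylor formula in a parallel orthonormal frame along $t\mapsto\exp_x(t\zeta)$. It applies to functions as well.

\section{Proofs of the Main Theorems}\label{sec:proof}

Throughout, $h$ is small, and all $\OO(\cdot)$ bounds are uniform over $\M$. Error terms are only required to be measurable, since they are never differentiated.

\subsection{Estimates for a single average}

The first lemma replaces $\M$ by its tangent space.

\begin{lemma}\label{lem:flat}
Fix $x\in\M$ and $j\in\{0,1,2\}$. Let $F=\OO(h^{-1})$ be a measurable map from $\M$ to $\R$ or $\E_x$. Suppose that
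\[
F(\exp_xhv)=Q(v)+\OO\big(h^j(1+|v|)^3\big)\qquad\text{for }|v|<r/h,
\]
where $Q$ is a polynomial of degree at most two with coefficients $\OO(1)$. Then
\[
\int_\M k(x,y)F(y)\,dV(y)=\int_{T_x\M}K(|v|)Q(v)\,dv+\OO(h^j).
\]
\end{lemma}

\begin{proof}
By compactness, points at geodesic distance at least $r$ have Euclidean distance bounded below. Their contribution is therefore exponentially small in $1/h^2$. On the remaining ball substitute $y=\exp_xhv$. Then $k(x,y)\,dV(y)=K(t)J_x(hv)\,dv$, where $t=\|\iota(y)-\iota(x)\|/h$. By \eqref{eq:geo}, $|v|/2\le t\le|v|$ and $|v|-t\le\Lambda h^2|v|^3$, so the mean value theorem gives
\[
|K(t)J_x(hv)-K(|v|)|\le c_1\Lambda h^2(|v|^2+|v|^3)e^{-c_2|v|^2/4}.
\]
Thus replacing $K(t)J_x(hv)$ by $K(|v|)$ costs $\OO(h^2)$. Replacing $F$ by $Q$ then costs $\OO(h^j)$, and extending the integral to all of $T_x\M$ costs an exponentially small amount.
\end{proof}

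For $X\in C^3(\E)$ and $\phi\in C^2(\M)$, define the $C^1$ section
\[
L\phi=\frac\mu d\Big(\frac12\phi\,\Delta^\E X+\nabla^\E_{\nabla\phi}X\Big).
\]

\begin{lemma}\label{lem:one}
Let $\phi\in C^2(\M)$ and $Y_0\in C^1(\E)$ be fixed. Let $f$ be a function and $Y$ a section, both of which may depend on $h$.
\begin{enumerate}[(a)]
\item If $pf=\phi+\OO(h^2)$, then $Af=\phi+\OO(h^2)$.
\item If $pf=\phi+\OO(h^2)$ and $X\in C^3(\E)$, then $A'f=hL\phi+\OO(h^2)$.
\item If $pY=Y_0+\OO(h)$, then $AY=Y_0+\OO(h)$.
\end{enumerate}
The same statements hold for $B$ and $B'$ with $p_\Z$ in place of $p$.
\end{lemma}

\begin{proof}
Let $y=\exp_xhv$ with $|v|<r/h$. In the three cases, \eqref{eq:taylor} gives respectively
\begin{align*}
(pf)(y)&=\phi+h\nabla_v\phi+\OO\big(h^2(1+|v|)^2\big),\\
(pf)(y)\,\xi(x,y)&=\phi\nabla^\E_vX+h\Big(\nabla_v\phi\,\nabla^\E_vX+\frac\phi2(\nabla^\E)^2_{v,v}X\Big)+\OO\big(h^2(1+|v|)^3\big),\\
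\pt_y^x(pY)(y)&=Y_0+\OO\big(h(1+|v|)\big),
\end{align*}
with the right sides evaluated at $x$. Apply Lemma \ref{lem:flat}. Against $K(|v|)\,dv$, the monomials $1$, $v_i$ and $v_iv_j$ integrate to $1$, $0$ and $\delta_{ij}\mu/d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

\begin{proof}
By Fubini's theorem, $d_\Z^{-\beta}$ and $d_\X^{-\alpha}$ are constant multiples of $a$ and $b$. The constants cancel in Definition \ref{def:T}, so
\[
T_{\epsilon,\beta,\alpha}X=\frac{B\big(a\,A(bX)\big)}{Bw}.
\]
Since $\pt_y^xX(y)=X(x)+h\xi(x,y)$, we have the product rules
\[
A(fX)=(Af)X+hA'f,\qquad B(fX)=(Bf)X+hB'f .
\]
Applying them in turn gives
\[
B\big(a\,A(bX)\big)=B(wX)+hB(a\,A'b)=(Bw)X+hB'w+hB(a\,A'b),
\]
which is \eqref{eq:key}. This computation is valid for any two probability measures, so $\hat T_{\epsilon,\beta,\alpha}X=X+h\hat R$ as well. Finally, the entries of $\mathbf D_\Z$ and $\mathbf D_\X$ are constant multiples of $\hat d_\Z(z_k)$ and $\hat d_\X(x_i)$, and $\Omega_{ik}\Omega_{jk}^\top=u_i^{-1}\pt_{z_k}^{x_i}\pt_{x_j}^{z_k}u_j$. Hence $u_i\big((\mathbf M_{\beta,\alpha}\boldsymbol X)[i]\big)=\hat T_{\epsilon,\beta,\alpha}X(x_i)$.
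\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}

\begin{proof}
Write $\rho=\rho_{\beta,\alpha}$. Lemma \ref{lem:one}(a) gives $A1=p+\OO(h^2)$ and $B1=p_\Z+\OO(h^2)$. Four more applications give, in order,
\begin{equation}\label{eq:weights}
\begin{aligned}
AB1&=p\,p_\Z+\OO(h^2), &&\text{so}\quad p_\Z a=q_\beta+\OO(h^2);\\
B(a\,A1)&=q_\beta\,p+\OO(h^2), &&\text{so}\quad p\,b=\rho+\OO(h^2);\\
Ab&=\rho+\OO(h^2), &&\text{so}\quad p_\Z w=q_\beta\rho+\OO(h^2);\\
Bw&=q_\beta\rho+\OO(h^2).
\end{aligned}
\end{equation}
All leading terms here are positive $C^2$ functions, which justifies taking powers. By Lemma \ref{lem:one}(b),
\[
B'w=hL(q_\beta\rho)+\OO(h^2),\qquad A'b=hL\rho+\OO(h^2).
\]
The section $Y=h^{-1}a\,A'b$ thus satisfies $p_\Z Y=q_\beta L\rho+\OO(h)$, and Lemma \ref{lem:one}(c) gives $B(a\,A'b)=hq_\beta L\rho+\OO(h^2)$. Substituting into \eqref{eq:key},
\begin{align*}
T_{\epsilon,\beta,\alpha}X-X
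&=h^2\Big(\frac{L(q_\beta\rho)}{q_\beta\rho}+\frac{L\rho}{\rho}\Big)+\OO(h^3)\\
&=\frac{\epsilon\mu}{d}\Big(\Delta^\E X+\nabla^\E_{\nabla\log(q_\beta\rho^2)}X\Big)+\OO(\epsilon^{3/2}).
\end{align*}
This is the stated expansion.

It remains to identify the constant at a fixed $x$. In Lemma \ref{lem:flat}, the radius $r$ and the values of $F$ outside the ball enter only exponentially small terms, which are at most $h^2$ once $h$ is small. Apart from these, the geometry enters only through $\Lambda$ at the base point. The computation above nests five integrals, so its constant at $x$ involves $\Lambda$ only at points within $5r$ of $x$. For small $r$ we may take $\Lambda=1+d|\Pi_x|^2$ at all these points, by Appendix \ref{sec:geo}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}

We use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. If $U_1,\dots,U_N$ are i.i.d.\ real random variables with $|U_j-\mathbb EU_j|\le M$ and $\operatorname{Var}U_j\le M$, then for $t>0$,
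\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big|\frac1N\sum_jU_j-\mathbb EU_1\Big|>t\Big)\le2\exp\Big(-\frac{Nt^2}{2M(1+t)}\Big).
\end{equation}

Set $\delta=\sqrt{\log n/(mh^d)}$. It tends to zero by hypothesis, so we may assume $\delta\le1$. Let $F$ be a deterministic function or section and $\hat F$ a random one, both depending on $n$. Write $\hat F\simeq F$ if $F=\OO(1)$ on $\M$ and
\[
\max_{s\in\X\cup\Z}|\hat F(s)-F(s)|=\OO(\delta)\quad\text{with probability }1-\OO(n^{-2}).
\]
This relation is preserved by sums and products. It is preserved by fixed real powers when $F$ is a function bounded below by a positive constant. The next lemma shows that it is also preserved by averaging, however $\hat F$ depends on the sample.

\begin{lemma}\label{lem:replace}
Let $G$ be one of $A,B,A',B'$. If $\hat F\simeq F$, then $\hat G\hat F\simeq GF$.
\end{lemma}

\begin{proof}
Write $\hat GF(x)=\frac1N\sum_{j=1}^NH(x,y_j)F(y_j)$, where $H$ is the kernel of $G$ and the $y_j$ are the data or the landmarks, so that $N\ge m$. We have $|H|\le\bar k:=k(1+|\xi|)$. Moreover $\xi=\OO(h^{-1})$ everywhere, and $\xi(x,\exp_xhv)=\OO(|v|)$ for $|v|<r/h$. The decay of $K$, together with \eqref{eq:geo} and Lemma \ref{lem:flat} with $Q=0$ and $j=0$, therefore gives
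\begin{equation}\label{eq:kbar}
\bar k=\OO(h^{-d}),\qquad\int_\M\bar k(x,y)\,dV(y)=\OO(1).
\end{equation}
In particular $GF=\OO(1)$.

Condition on one sample point $s$ and, in scheme (ii), on the landmark indices. At most one $y_j$ is $s$ itself. Replacing it by an independent copy changes $\hat GF(s)$ by $\OO(1/(Nh^d))=\OO(\delta)$, and makes the summands i.i.d.\ with mean $GF(s)$. By \eqref{eq:kbar}, each coordinate of a summand is $\OO(h^{-d})$ and has second moment $\OO(h^{-d})$. Apply \eqref{eq:bern} with $M=\OO(h^{-d})$ and $t=C\delta$. Since $Nh^d\delta^2\ge\log n$, the failure probability is $\OO(n^{-3})$ when the constant $C$ is large. The same argument applies to the summands $\bar k(s,y_j)$. A union bound over the at most $2n$ sample points shows that, with probability $1-\OO(n^{-2})$,
\[
\hat GF(s)=GF(s)+\OO(\delta),\qquad\frac1N\sum_j\bar k(s,y_j)=\OO(1)\qquad\text{for all }s\in\X\cup\Z .
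\]
On the intersection of this event with the one in the hypothesis $\hat F\simeq F$,
\[
|\hat G\hat F(s)-\hat GF(s)|\le\max_j|\hat F(y_j)-F(y_j)|\cdot\frac1N\sum_j\bar k(s,y_j)=\OO(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
The section $R$ is built from the constant function $1$ by a fixed number of sums, products, powers and applications of $A,B,A',B'$. Powers are taken only of $AB1$, $B(a\,A1)$ and $Bw$. These three functions are bounded below by \eqref{eq:weights}, which does not involve $X$. Starting from $1\simeq1$, Lemma \ref{lem:replace} therefore gives successively
\[
\hat a\simeq a,\qquad\hat b\simeq b,\qquad\hat w\simeq w,\qquad\hat R\simeq R .
\]
By Proposition \ref{prop:key}, with probability $1-\OO(n^{-2})$ and for all $i$,
\[
\big|(\mathbf M_{\beta,\alpha}\boldsymbol X)[i]-u_i^{-1}T_{\epsilon,\beta,\alpha}X(x_i)\big|=h\,|\hat R(x_i)-R(x_i)|=\OO(h\delta).
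\]
Dividing by $\epsilon=h^2$ completes the proof, since $\delta/h=\sqrt{\log n}/(m^{1/2}\epsilon^{d/4+1/2})$.
\end{proof}

\end{document}
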